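\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{{\bf w}}
\newcommand{\by}{{\bf y}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}. }
\newcommand{\rem}[1]{\medskip\noindent\textit{Remark #1}. }
\newcommand{\step}[1]{\medskip\noindent\textit{#1}. }

\begin{document}
\begin{center}
{\Large\bf Flat expected profile likelihoods for the $\alpha$-transformation\\[4pt] of compositional data with many parts}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The $\alpha$-transformations give a family of metrics on the simplex which joins the log-ratio metric ($\alpha=0$) to the Euclidean one ($\alpha=1$). Pantazis, Tsagris and Wood choose among them by fitting a Dirichlet distribution to the transformed data, and they derive a Gaussian limit which explains why small estimates of $\alpha$ come with large Dirichlet parameters. We ask whether this criterion must prefer some metric when the model is misspecified, and find that it need not. For every sufficiently large number of parts we construct a distribution with a density whose expected profile log-likelihood is exactly the same for all real $\alpha$. For two parts this is impossible. In samples from our distribution, the maximum likelihood estimator of $\alpha$ over $[-1,1]$ nevertheless tends to $0$ in probability and the fitted Dirichlet parameters diverge. If the search is confined to a compact interval of positive values, the estimator almost surely accumulates at every point of the interval. We also show that, with three or more parts, any non-empty finite set of non-zero numbers is the set of maximum likelihood estimates of $\alpha$ for some dataset.
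\end{abstract}

\section{Introduction}

A composition with $D=d+1$ parts is a vector ${\bf x}=(x_1,\ldots,x_D)^\top$ of proportions with sum $1$. All proportions in this paper are positive. Following Aitchison \cite{ait}, one may analyse such data through the centred log-ratios
\[
w_j=\log x_j-D^{-1}\sum_{k=1}^D\log x_k,\qquad j=1,\ldots,D,
\]
which form a vector $\bw$ in the hyperplane $\mathcal H=\{\bw\in\R^D:\sum_j w_j=0\}$. Alternatively one may work with ${\bf x}$ itself. The $\alpha$-transformation of Tsagris et al.\ \cite{tpw} connects these choices. It replaces $x_j$ by $u_j=x_j^\alpha/\sum_k x_k^\alpha$, and each $\alpha$ determines a metric.

Pantazis, Tsagris and Wood \cite{ptw} let the data choose $\alpha$ by giving ${\bf u}$ a Dirichlet distribution and maximising the likelihood. They expand the log-likelihood as $\alpha\to0$, with Dirichlet parameters of order $\alpha^{-2}$, and obtain an isotropic logistic normal limit. They suggest that the log-ratio transformation may be preferable in some of the cases where $\hat\alpha$ is small.

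The Dirichlet serves here as a working model, so one would like to strengthen their local analysis in two ways that do not require the model to be true. First, the criterion should single out one value of $\alpha$, or at worst a discrete set of values. Second, if $\hat\alpha\to0$ as the sample grows, then $\alpha=0$ should fit better than at least some other value.

Our main purpose is to show that both statements fail once $D$ exceeds an absolute constant $D_0$, which we do not compute. There is a distribution for which every $\alpha\in\R$ fits equally well, and samples from it display precisely the behaviour studied in \cite{ptw}. The construction solves an integral equation for the radial part of $\bw$. The difficulty is to prove that the solution is positive, and some condition on $D$ is necessary, since no such distribution exists when $D=2$.

Section 2 describes related work and Section 3 puts the profile likelihood in a convenient form. Section 4 states the results for distributions and Section 5 those for samples. The three propositions are proved in Section 6.

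\section{Uniqueness of fitted transformations}

For the classical power transformation \cite{bc}, the profile likelihood is well behaved whatever the data. Kouider and Chen \cite{kc} proved that the Box--Cox profile log-likelihood is concave, and Marchand et al.\ \cite{mar} proved strict concavity for the Yeo--Johnson family. Nothing of this kind holds in the present model.

The univariate relative of the $\alpha$-transformed Dirichlet is the generalised gamma distribution. Its lognormal limit was treated by Prentice \cite{pre}. Noufaily and Jones \cite{nj} report that maximising its likelihood is unproblematic in practice, but do not address uniqueness of roots.

The closest precedent we know of comes from another field. Dinh and Matsen \cite{dm} showed that one-dimensional phylogenetic likelihoods can have several maxima and, after rescaling and translation, can approximate very general functions. Proposition 1 has a consequence of that type, but its content is an exact identity on the whole line.

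There is also an analogy with statistics on manifolds. Every point of the circle is a Fr\'echet mean of the uniform distribution, and distributions which are nearly uniform at the antipode of their mean give slow rates of convergence; see Hotz and Huckemann \cite{hh}. Our distribution plays the role of the uniform one. However, it cannot be obtained by averaging over a symmetry group, because powering acts on $\mathcal H$ by dilations and the only invariant probability measure is a point mass.

\section{Review of the profile likelihood}

For $\bw\in\mathcal H$ put
\[
L(\bw)=\log\Big(D^{-1}\sum_{j=1}^De^{w_j}\Big).
\]
For fixed $D$ we have $L(\bw)\asymp\min(\|\bw\|^2,\|\bw\|)$, where $\asymp$ means that the ratio lies between positive constants. Also $\log u_j=\alpha w_j-L(\alpha\bw)-\log D$. If ${\bf u}$ is Dirichlet$(b_1,\ldots,b_D)$ and $b_+=\sum_jb_j$, the log-density of ${\bf x}$ is (see \cite{ptw})
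\[
d\log|\alpha|+\log\Gamma(b_+)-\sum_j\log\Gamma(b_j)+\sum_jb_j\log u_j-\sum_j\log x_j .
\]
We drop the last sum, which contains no parameters.

Let $Q$ be a distribution of ${\bf x}$, not a point mass, with $\E\|\bw\|<\infty$. Write $\mu_j=\E w_j$ and $K_Q(\alpha)=\E L(\alpha\bw)$. For $\alpha\ne0$ the expected profile log-likelihood is
\begin{equation}\label{profile}
\Lambda_Q(\alpha)=d\log|\alpha|+\max_{\bf b}\Big[\log\frac{\Gamma(b_+)}{\prod_j\Gamma(b_j)}+\sum_jb_j\{\alpha\mu_j-K_Q(\alpha)-\log D\}\Big].
\end{equation}
When $Q$ is an empirical distribution, this is the usual profile log-likelihood divided by the sample size. The Dirichlet family is a regular exponential family, and $(\E\log u_j)_j$ lies in its mean parameter space by Jensen's inequality. Hence the maximiser in (\ref{profile}) is unique, reproduces these means, and depends analytically on them \cite{bn}. If $\E\|\bw\|^2<\infty$, we define $\Lambda_Q(0)$ by continuity. This value corresponds to the Gaussian limit of \cite{ptw}.

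Call $Q$ \textit{centred} if $\E\bw={\bf 0}$. In that case the optimal $b_j$ are equal, by convexity of $\log\Gamma$. Define
\[
A(b)=D\log\Gamma(b)-\log\Gamma(Db)+Db\log D,\qquad c_D=A(1)-A'(1),
\]
and, with $\psi=\Gamma'/\Gamma$, define a function $K_*$ parametrically by
\begin{equation}\label{star}
d\log\alpha=A(b)-bA'(b)-c_D,\qquad K_*(\alpha)=-\frac{A'(b)}{D}=\psi(Db)-\psi(b)-\log D .
\end{equation}
Lemma 1 below shows that $K_*$ is an increasing bijection of $(0,\infty)$. For centred $Q$, the maximum in (\ref{profile}) equals $bA'(b)-A(b)$, where $-A'(b)/D=K_Q(\alpha)$. Therefore
\begin{equation}\label{key}
\Lambda_Q(\alpha)=-c_D+d\log\frac{|\alpha|}{K_*^{-1}\{K_Q(\alpha)\}} .
\end{equation}
Prescribing the profile is thus the same as prescribing $K_Q$, which is linear in $Q$.

\section{Flat profiles}

\subsection{Compositions with many parts}

\head{Proposition 1}\textit{There is an absolute constant $D_0$ with the following property. Let $D\ge D_0$, let $P$ be a real polynomial, and let $\varepsilon>0$ be sufficiently small, depending on $P$. Then there is a centred distribution $Q$ such that}
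\begin{equation}\label{main}
\Lambda_Q(\alpha)=-c_D+\varepsilon P\Big(\frac1{1+\alpha^2}\Big)\qquad\textit{for all }\alpha\in\R .
\end{equation}
\textit{Under $Q$ the vector $\bw$ has a density on $\mathcal H$ with finite entropy, $\E\|\bw\|^2<\infty$ and $\E\|\bw\|^3=\infty$. In particular, $P=0$ gives a distribution $Q_0$ whose profile is constant on $\R$.}

\medskip\noindent The proof is in Section 6. We make three remarks.

\rem{1}The Kullback--Leibler divergence from $Q_0$ to the $\alpha$-transformed Dirichlet family is finite and independent of $\alpha$. This is not a redundancy of the parametrisation. The fitted density of $\bw$ is proportional to $\exp\{-DbL(\alpha\bw)\}$, and for $D\ge3$ the quadratic and cubic terms of its logarithm at the origin determine $\alpha$. So $Q_0$ has a continuum of distinct best approximations.

\rem{2}Taking $P(t)=\pm(1-t)^k$ gives $\Lambda_Q(\alpha)-\Lambda_Q(0)\sim\pm\varepsilon\alpha^{2k}$. Zero is the unique global minimiser for one sign and the unique global maximiser for the other. Thus, for $D\ge D_0$, no fixed number of terms in an expansion about the Gaussian limit can decide whether the log-ratio metric is the best or the worst in the family.

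\rem{3}By the Weierstrass theorem, for $D\ge D_0$ every even continuous function with a finite limit at infinity is a uniform limit of profiles, after a change of vertical origin and scale.

\subsection{Compositions with two parts}

The restriction on $D$ cannot simply be removed.

\head{Proposition 2}\textit{Let $D=2$. If $Q$ is not a point mass and $\E\|\bw\|<\infty$, then $\Lambda_Q$ is not constant on any interval of positive length.}

\medskip\noindent Here $Q$ need not be centred. The obstruction is that $K_Q$ is analytic in a half-plane, whereas a flat profile would force it to have branch points there.

\section{Results for samples}

\subsection{Sampling from the flat distribution}

\head{Corollary 1}\textit{Let $D\ge D_0$ and let ${\bf x}_1,{\bf x}_2,\ldots$ be independent, with the distribution $Q_0$ constructed in the proof of Proposition 1. Let $\hat\alpha_n$ maximise the profile likelihood of the first $n$ observations over an interval $I$.}
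\begin{itemize}
\item[(i)] \textit{If $I=[-1,1]$, then in probability $\hat\alpha_n\to0$ and every fitted Dirichlet parameter tends to infinity. (These parameters are read as $\infty$ if $\hat\alpha_n=0$.)}
\item[(ii)] \textit{If $I$ is a compact subinterval of $(0,\infty)$, then almost surely every point of $I$ is a limit point of $(\hat\alpha_n)$.}
\end{itemize}

\noindent{\bf Proof of Corollary 1}. Let $\Lambda_n$ be the empirical profile and let $b(\alpha)$ be the value of $b$ associated with $|\alpha|$ in (\ref{star}). The map $\alpha\mapsto L(\alpha\bw)$ has the square-integrable Lipschitz constant $\|\bw\|$, so its sample average satisfies a uniform central limit theorem on compact sets \cite[Example 19.7]{vdv}. At $Q_0$, the derivative of (\ref{profile}) with respect to $K_Q(\alpha)$ is $-Db(\alpha)$. The derivative with respect to the mean vanishes on $\mathcal H$, since the $b_j$ are equal. By the delta method, on every compact set not containing $0$, the process $\sqrt n(\Lambda_n+c_D)$ converges weakly to a continuous centred Gaussian process $X$. Its covariance is that of
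\[
\xi_\alpha=Db(\alpha)L(\alpha\bw).
\]

(i) By Lemma 1, $\alpha^2b(\alpha)$ has a positive limit as $\alpha\to0$. So $\xi_\alpha$ converges pointwise to a positive multiple of $\|\bw\|^2$. Its mean stays bounded and, by Fatou's lemma, its variance tends to infinity. The standardised $\xi_\alpha$ therefore tend to zero pointwise, and hence weakly in $L^2$.

Given $a\in(0,1)$ and $m$, we can thus choose $\alpha_1,\ldots,\alpha_m\in(0,a)$ successively so that the $X(\alpha_i)$ have arbitrarily large variances and arbitrarily small correlations. Then
\[
\Pr\Big\{\max_iX(\alpha_i)>\max_{a\le|\alpha|\le1}X(\alpha)\Big\}\ge1-2^{1-m}.
\]
Since $m$ is arbitrary, $\Pr(|\hat\alpha_n|<a)\to1$.

Under the fitted Dirichlet distribution, the mean of $-D^{-1}\sum_j\log(Du_j)$ equals $n^{-1}\sum_iL(\hat\alpha_n\bw_i)$, which tends to zero in probability. This function of ${\bf u}$ is non-negative, and is bounded away from zero outside each neighbourhood of the barycentre. So the fitted distribution concentrates at the barycentre, and all its parameters diverge.

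(ii) The support of $X$ is all of $C(I)$ unless some non-zero signed measure $\nu$ on $I$ makes $\int\xi_\alpha\,d\nu(\alpha)$ almost surely constant. In the notation of Section 6, $\int b(\alpha)k_\by(\alpha R)\,d\nu(\alpha)$ would then be constant in $R>0$ for some $\by\in U$. Differentiate twice in $R$, multiply by $R^{1-s}$ and integrate. This gives
\[
M_\by(s)\int\alpha^sb(\alpha)\,d\nu(\alpha)=0
\]
for all imaginary $s$. By Lemma 2, $M_\by(s)\ne0$, so $\nu=0$.

Consequently, for each open subinterval $I'$, the probability that all maximisers of $\Lambda_n$ over $I$ lie in $I'$ has a positive lower limit. This event therefore occurs infinitely often with positive probability, and by the Hewitt--Savage law with probability one. Apply this to a countable base of subintervals. \hfill$\square$

\subsection{Datasets with prescribed estimates}

A weaker form of non-uniqueness occurs with any number of parts from three upwards.

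\head{Proposition 3}\textit{Let $D\ge3$ and let $\mathcal A\subset\R\setminus\{0\}$ be finite and non-empty. There is a finite dataset whose profile likelihood attains its maximum over $\R$ exactly on $\mathcal A$.}

\section{Proofs}

For $D\ge5$ define $T>0$ by $2\cosh T=D-2$, so that $T\sim\log D$. For $\by\in\mathcal H$ and $\re s<2$ put
\[
k_\by(x)=\tfrac12\{L(x\by)+L(-x\by)\},\qquad M_\by(s)=\int_0^\infty(x/T)^{1-s}k_\by''(x)\,dx .
\]
Write $V(a)=\min(1,a^{-2},Da^{-3})$ and $\widehat F(s)=\int_\R F(\sigma)e^{-s\sigma}d\sigma$. In the proofs of Proposition 1 and the two lemmas, constants are independent of $D$ unless $D$ is said to be fixed.

\head{Proof of Proposition 1}We rely on Lemmas 1 and 2, which follow this proof and supply the constants $\delta$ and $\eta_D$ and the ball $U$. The plan is to take $\bw=\pm R\by$ and to find the law of $R$ by dividing Mellin transforms. This is the classical way to invert a convolution transform \cite{hw}.

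\step{Step 1: the target}By (\ref{key}), we need $K_Q(\alpha)=K(|\alpha|)$, where
\[
K(\alpha)=K_*\{\chi(\alpha)\},\qquad \chi(\alpha)=\alpha\exp\Big\{-\frac\varepsilon dP\Big(\frac1{1+\alpha^2}\Big)\Big\}.
\]
On the sector $|\arg\alpha|\le\delta$, both $\chi/\alpha$ and $\chi'$ equal $1+O(\varepsilon)$, and $\chi''=O\{\varepsilon\min(|\alpha|,|\alpha|^{-3})\}$, with constants depending on $P$. Now $K''=K_*''(\chi)\chi'^2+K_*'(\chi)\chi''$. So, for small $\varepsilon$, the function $K$ satisfies the bounds (\ref{bounds}) of Lemma 1 on this sector, with an absolute constant. Also $K(0)=K'(0)=0$. Since $\alpha\chi'-\chi\to0$ as $\alpha\to\infty$, Lemma 1 gives $\alpha K'-K\to\log D$.

Put $J(\sigma)=K''(e^\sigma)$ and $F(\sigma)=e^{2\sigma}J(\sigma)$. These are analytic for $|\im\sigma|\le\delta$. The transform $\widehat F(s)$ exists for $-1<\re s<2$, and
\[
\widehat F(0)=\int_0^\infty\alpha K''(\alpha)\,d\alpha=\log D .
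\]
Fix $\by\in U$, and write $\gamma=\gamma_\by$ and $\Phi=\Phi_\by$ for the quantities in (\ref{factor}). We may assume $\gamma\le1/2$. We shall find a positive function $p$ with $\widehat p=\widehat F/M_\by$.

\step{Step 2: the rational factor}Define
\[
F_1(\sigma)=F(\sigma)-\gamma\int_0^\infty e^{-(2+\gamma)u}F(\sigma+u)\,du,\qquad\text{so that}\qquad \widehat F_1(s)=\frac{2-s}{2+\gamma-s}\,\widehat F(s).
\]
Let $W(\sigma)=\min(e^{(2+\gamma)\sigma},1,De^{-\sigma})$. We claim that for large $D$, real $\sigma$ and $|\tau|\le\delta$,
\begin{equation}\label{F1}
|F_1(\sigma+i\tau)|\le CW(\sigma),\qquad F_1(\sigma)\ge W(\sigma)/C .
\end{equation}
Write $z=\sigma+i\tau$. For $\sigma\ge0$ the function $W$ is non-increasing, so $F_1(z)=F(z)+O\{\gamma W(\sigma)\}$, and (\ref{F1}) follows from (\ref{bounds}).

For $\sigma\le0$ the two terms of $F_1$ can nearly cancel. With $J_0=K''(0)$, the bounds (\ref{bounds}) give $J(z)=J_01_{\{\sigma\le0\}}+O(e^{-2|\sigma|})$ throughout the strip. Hence, for $\sigma\le0$,
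\begin{align*}
e^{-2z}F_1(z)&=J(z)-\gamma\int_0^\infty e^{-\gamma u}J(z+u)\,du\\
&=J(z)-J_0(1-e^{\gamma\sigma})+O(\gamma e^{\gamma\sigma})
=e^{\gamma\sigma}\{J(z)+O(\gamma)\}.
\end{align*}
The last step uses $|J(z)-J_0|(1-e^{\gamma\sigma})\le C\gamma|\sigma|e^{2\sigma}$. Since $J(\sigma)\asymp1$ here and $\gamma\le\eta_D\to0$, this proves (\ref{F1}).

\step{Step 3: the remaining factor}On the strip $-2\le\re s\le3$ we have $|\cos\delta s|\ge e^{\delta|\im s|}/C$, because $\delta\le1/4$. By Lemma 2 the function
\[
\frac{\Phi(s)^{-1}-1}{2\cos\delta s}
\]
is analytic there and is bounded by $C\eta_De^{-\delta|\im s|/2}$. Fourier inversion along the two edges of the strip shows that it equals $\widehat\Psi(s)$ for a real function $\Psi$ with
\[
|\Psi(u)|\le C\eta_D\min(e^{3u},e^{-2u}).
\]
Define the real function
\[
p=F_1+\Psi*\{F_1(\cdot+i\delta)+F_1(\cdot-i\delta)\}.
\]
By (\ref{F1}) and Cauchy's theorem, the expression in braces has transform $2\cos(\delta s)\widehat F_1(s)$. Thus $\widehat p=\widehat F_1/\Phi=\widehat F/M_\by$. Moreover $W(\sigma-u)\le W(\sigma)\max(e^u,e^{-5u/2})$, so $|p-F_1|\le C\eta_DW$. It follows that
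\begin{equation}\label{positive}
p\asymp W
\end{equation}
as soon as $D$ exceeds an absolute constant $D_0$. In particular $p$ is positive.

\step{Step 4: the distribution}The largest and smallest components of $\by$ are unique, so $xk_\by'(x)-k_\by(x)\to\log D$ as $x\to\infty$. Hence $M_\by(0)=(\log D)/T$ and $\int p=T$. Let $\rho$ have density $p/T$ and put $R=Te^{-\rho}$. As $2<2+\gamma<3$, (\ref{positive}) gives $\E R^2<\infty$ and $\E R^3=\infty$. At $\alpha=e^\sigma$,
\[
\alpha^2\frac{d^2}{d\alpha^2}\E k_\by(\alpha R)=(G*p)(\sigma),\qquad G(u)=Te^{2u}k_\by''(Te^u).
\]
Since $\widehat G=M_\by$, the right side equals $F(\sigma)$. Integrating twice from $\alpha=0$ gives $\E k_\by(\alpha R)=K(\alpha)$. Comparing second derivatives at zero gives $\|\by\|^2\E R^2=DK''(0)$.

Finally, draw $\by$ uniformly from $U$, draw $R$ given $\by$ as above, and put $\bw=\pm R\by$ with an independent fair sign. All the formulae are measurable in $\by$. This law is centred, has the stated moments, and satisfies $K_Q(\alpha)=K(|\alpha|)$, which proves (\ref{main}).

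By (\ref{positive}), the pair $(\by,\rho)$ has a bounded density and finite second moments. So $\bw$ has a density, and the conditional entropy of $\by$ given $\rho$ is finite. The entropy of $\bw$ is at least this conditional entropy plus $d\,\E\log R$, and it is bounded above because $\E\|\bw\|^2<\infty$. \hfill$\square$

\head{Lemma 1}\textit{For $D\ge2$, (\ref{star}) defines an increasing bijection $K_*$ of $(0,\infty)$. There are absolute constants $C$ and $\delta\in(0,1/4]$ such that $K_*$ is analytic on the sector $|\arg\alpha|\le2\delta$, where $|K_*'(\alpha)|\le C\min(1,|\alpha|)$ and}
\begin{equation}\label{bounds}
|K_*''(\alpha)|\le CV(|\alpha|),\quad |K_*''(\alpha)-K_*''(0)|\le C|\alpha|^2,\quad K_*''(|\alpha|)\ge V(|\alpha|)/C .
\end{equation}
\textit{For fixed $D$, the product $\alpha^2b$ has a positive limit as $\alpha\downarrow0$. As $\alpha\to\infty$, $\alpha^3K_*''(\alpha)$ has a positive limit and $\alpha K_*'(\alpha)-K_*(\alpha)\to\log D$.}

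\head{Proof of Lemma 1}Put $v(b)=b^2A''(b)/d$. Differentiating (\ref{star}) gives
\begin{equation}\label{ode}
\frac{d\log\alpha}{d\log b}=-v,\qquad \alpha K_*'=\frac d{Db},\qquad \alpha^2K_*''=\frac d{Db}\,\frac{1-v}v .
\end{equation}
Let $h(t)=t/(1-e^{-t})$. Then $h''$ is positive, decays exponentially, and has integral $1/2$ over $(0,\infty)$. Integrating $\psi'(b)=\int_0^\infty h(t)e^{-bt}dt$ twice by parts gives $b^2\psi'(b)=b+\frac12+\int_0^\infty h''(t)e^{-bt}dt$. Therefore, for $\re b>0$,
\begin{align*}
v(b)-\tfrac12&=\frac1d\int_0^\infty h''(t)(De^{-bt}-e^{-Dbt})\,dt,\\
1-v(b)&=\frac1d\sum_{j=1}^d\int_0^\infty h''(t)(1-e^{-bt})(1-e^{-jbt})\,dt .
\end{align*}
Thus $v-\frac12=O(1/\re b)$ and $|1-v|\le C\min(1,|b|)\min(1,D|b|)$. For real $b$ we have $\frac12<v<1$, and the last bound holds in reverse as well: restrict to $1\le t\le2$ and $j\ge d/2$. As $b$ increases from $0$ to $\infty$, both $\alpha$ and $K_*$ decrease from $\infty$ to $0$, with $\alpha=1$ at $b=1$.

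Since $v$ is bounded on the half-plane, Cauchy's estimate gives an absolute $\delta\le1/8$ such that $\re v\ge1/4$ when $|\arg b|\le9\delta$. The equation $d\log b/d\log\alpha=-1/v$ then continues $b(\alpha)$ analytically to $|\arg\alpha|\le2\delta$, with $|\log b(\alpha)-\log b(|\alpha|)|\le8\delta$.

The derivatives of $\log(\alpha^2b)$ and $\log(\alpha b)$ with respect to $\log b$ are $1-2v=O(1/|b|)$ and $1-v=O(|b|)$. Hence $\alpha^2b=c_0\exp\{O(1/|b|)\}$ for $|\alpha|\le1$ and $\alpha b=c_\infty\exp\{O(|b|)\}$ for $|\alpha|\ge1$, where $c_0\asymp c_\infty\asymp1$. Substitution in (\ref{ode}) proves all the bounds.

For fixed $D$, the ratio $(1-v)/b^2$ has a positive limit as $b\to0$, and hence so does $\alpha^3K_*''$. The last assertion follows from (\ref{star}), (\ref{ode}) and $\psi(b)=-1/b+\psi(1)+O(b)$. \hfill$\square$

\head{Lemma 2}\textit{There are numbers $\eta_D\to0$ and, for each large $D$, an open ball $U\subset\mathcal H$ with the following properties. Each $\by\in U$ has a unique largest and a unique smallest component, and}
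\begin{equation}\label{factor}
M_\by(s)=\frac{2+\gamma_\by-s}{2-s}\,\Phi_\by(s),\qquad 0<\gamma_\by\le\eta_D,
\end{equation}
\textit{where $\Phi_\by$ is analytic and zero-free on the strip $-2\le\re s\le3$ and satisfies}
\[
|\Phi_\by(s)^{-1}-1|\le\eta_De^{\delta|\im s|/2}.
\]

\noindent{\bf Proof of Lemma 2}. Write $s=a+it$. By conjugation we may take $t\ge0$. We begin with $\by_0=(1,0,\ldots,0,-1)^\top$ and omit the subscript. Since $D-2+2\cosh x=4\cosh\frac{x-T}2\cosh\frac{x+T}2$,
\[
k''(x)=\ell(x-T)+\ell(x+T),\qquad \ell(x)=\{4\cosh^2(x/2)\}^{-1}.
\]

\step{Step 1: moderate $t$}The range $(0,1)$ contributes to $M(s)$ the amount
\begin{equation}\label{small}
T^{s-1}\Big[\frac{k''(0)}{2-s}+\int_0^1x^{1-s}\{k''(x)-k''(0)\}\,dx\Big].
\end{equation}
As $k''$ is even, this continues $M$ to $a<4$, with a single pole at $2$. Also $k''=O(e^{-T})$ on the disc $|x|\le2$.

On $(1,\infty)$ the term $\ell(x+T)$ contributes $o(1)$ as $D\to\infty$. In the other term put $x=T+z$ and note that $(1+|z|)^{-1}\le1+z/T\le1+|z|$. For any fixed $B$, dominated convergence gives
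\begin{equation}\label{moderate}
\int_1^\infty(x/T)^{1-s}k''(x)\,dx=\int_\R e^{-itz/T}\ell(z)\,dz+o(1)=\frac{\pi t/T}{\sinh(\pi t/T)}+o(1),
\end{equation}
uniformly for $-3\le a\le7/2$ and $t\le BT$. By (\ref{small}) and (\ref{moderate}), $(2-s)M(s)\to2-s$ locally uniformly in this strip, and $|M(s)|\ge c(B)>0$ for $1\le t\le BT$ and large $D$.

\step{Step 2: large $t$}Let $\theta=\arctan(2\pi/T)$ and rotate the path of integration to the ray $\arg x=-\theta$. Exactly one pole is crossed, at $z_0=T-\pi i$, with principal part $-(x-z_0)^{-2}$. For large $D$ the ray stays at distance at least $1$ from all poles, so $|k''(x)|\le Ce^{-|\re x-T|}$ on it. Treating its initial segment as in (\ref{small}), we obtain for $-2\le a\le3$ and $t\ge1$
\begin{equation}\label{residue}
M(s)=\frac{2\pi i(1-s)}T\,(z_0/T)^{-s}+O(e^{-\theta t}).
\end{equation}

\step{Step 3: an open set of directions}Fix $D$ and let $Z_\by(x)=\sum_je^{xy_j}$. For $\by$ near $\by_0$, a single term dominates $Z_{\pm\by}(x)$ for large $x$ in the sector $-\theta\le\arg x\le0$. By Hurwitz's theorem, $Z_{\pm\by}$ therefore has exactly one zero $z_\pm$ in this sector, and $z_\pm\to z_0$ as $\by\to\by_0$. Further, $k_\by''\to k''$ uniformly on $|x|\le2$, and also on both edges of the sector under a common exponentially decaying bound.

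So, for $\by$ close enough to $\by_0$, the conclusions of Step 1 hold for $M_\by$. Formula (\ref{residue}) also holds, still with an absolute constant, once $(z_0/T)^{-s}$ is replaced by
\[
\tfrac12\{(z_+/T)^{-s}+(z_-/T)^{-s}\}=\tfrac12(z_-/T)^{-s}(1+e^{-s\zeta}),\qquad\zeta=\log(z_+/z_-).
\]

We must prevent cancellation in the last factor. Suppose that $|\re\zeta|<|\im\zeta|<1/12$. Then $|\im(s\zeta)|\le|\re(s\zeta)|+1/2$. Either $|\im(s\zeta)|\le\pi/2$ or $|\re(s\zeta)|\ge1$, and in both cases $|1+e^{-s\zeta}|\ge1/2$.

This open condition on $\by$ holds at points arbitrarily close to $\by_0$. To see this, take
\[
\by=(1,2\lambda,-\lambda,-\lambda,0,\ldots,0,-1-\kappa\lambda^3)^\top,\qquad\kappa=(\pi^2-T^2)/\cosh T .
\]
Centring this vector does not change the zeros $z_\pm$. Before centring, as $\lambda\to0$,
\[
Z_\by(x)-Z_{-\by}(x)=2\lambda^3x(x^2-\kappa\cosh x)+O(\lambda^5).
\]
Evaluate this at $z_-$, and use $Z_{\by_0}'(z_0)=-2\sinh T$ and $\cosh z_0=-\cosh T$. The result is
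\[
\zeta=\lambda^3\,\frac{z_0^2+\kappa\cosh T}{\sinh T}+o(\lambda^3)=-\frac{2\pi iT}{\sinh T}\,\lambda^3+o(\lambda^3),
\]
as required. Let $U$ be a small ball about the centred vector, for a small $\lambda>0$.

For large $D$ we have $|(z_-/T)^{-s}|\ge\frac12e^{-\theta t}$, and so $|M_\by(s)|\ge\{\pi t/(4T)-C\}e^{-\theta t}$ on $U$. Take $B=4(C+1)/\pi$ in Step 1. Then, with an absolute $c>0$,
\begin{equation}\label{lower}
|M_\by(s)|\ge ce^{-2\pi t/T},\qquad-2\le a\le3,\quad t\ge1,\quad\by\in U .
\end{equation}

\step{Step 4: the zero near $s=2$}Let $D\to\infty$. Uniformly over $U$, the function $(2-s)M_\by(s)$ tends to $2-s$ on compact sets. By Hurwitz's theorem it has exactly one zero in the rectangle $-2\le a\le3$, $|t|\le1$. This zero is real and tends to $2$. It exceeds $2$, because the function equals $Tk_\by''(0)>0$ at $s=2$ and is negative at $s=5/2$. Call it $2+\gamma_\by$ and define $\Phi_\by$ by (\ref{factor}).

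Then $\Phi_\by\to1$ on compact sets, and (\ref{lower}) gives $|\Phi_\by(s)|^{-1}\le Ce^{\delta|t|/4}$ for large $D$. Hence the supremum of $e^{-\delta|t|/2}|\Phi_\by(s)^{-1}-1|$ over the strip and over $U$ tends to zero. \hfill$\square$

\head{Proof of Proposition 2}Write $\bw=(Y,-Y)^\top$, and label the parts so that $\mu=\E Y\le0$. The function $K(\alpha)=\E\log\cosh(\alpha Y)$ is analytic for $\re\alpha>0$. The profile is even and is real analytic on $(0,\infty)$. If it is constant on an interval, it is therefore constant on $(0,\infty)$, and we suppose that this is so.

Put $\varphi(b)=\log\Gamma(b)-b\psi(b)+b$. The likelihood equations, the constancy of $\Lambda_Q$, and the equation $\Lambda_Q'=0$ give respectively
\begin{align}
\psi(b_1)-\psi(b_2)&=2\mu\alpha,\label{a}\\
\log\alpha&=\text{const}+\varphi(b_1)+\varphi(b_2)-\varphi(b_+),\label{b}\\
b_+K'(\alpha)&=\alpha^{-1}+\mu(b_1-b_2).\label{c}
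\end{align}

\step{Step 1: continuation in $b=b_1$}Let $q=e^{2\pi ib}$ and, for a large $r_0$, consider the connected open set
\[
\Omega=\{|b|>r_0:\ \re b>0\}\cup\{|b|>r_0:\ \im b>0,\ |b^2q|<1\}.
\]
By the reflection formula, in the second quadrant Stirling's series for $\log\Gamma(b)$ acquires the extra term $-\log(1-q)$. Hence, on $\Omega$ as well as for $|\arg b|\le3\pi/4$,
\[
\psi(b)=\log b+O(|b|^{-1}),\qquad\varphi(b)=\text{const}-\tfrac12\log b+O(|b|^{-1}).
\]
On the part of $\Omega$ with $\re b<0$,
\begin{equation}\label{trigamma}
\varphi'(b)=1-b\psi'(b)=-\frac1{2b}+4\pi^2bq+O(|b|^{-2}).
\end{equation}

Regard (\ref{b}) as the definition of $\alpha$. For $b_2\sim b_1$ it reads $\alpha=c_1\{(b_1^{-1}+b_2^{-1})/2\}^{1/2}\{1+O(|b|^{-1})\}$ with $c_1>0$. Let $\omega_0=-2\mu c_1\ge0$.

If $\mu=0$, put $b_2=b$. If $\mu<0$, put $b_2=b+\omega\sqrt b$ with $|\omega-\omega_0|\le\omega_0/2$. The expansions then apply to $b_2$ and $b_+$, whose imaginary parts are at least a positive multiple of $|b|^{1/2}$ when $\re b\le0$. Equation (\ref{a}) becomes $\omega=\omega_0+O(|b|^{-1/2})$. By Rouch\'e's theorem it has a unique solution, which is analytic on $\Omega$. In either case
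\[
\log\alpha=\log c_1-\tfrac12\log b-\frac{\omega_0}{4\sqrt b}+O(|b|^{-1}).
\]
When $\re b\le0$, the third term has non-negative imaginary part and $\pi-\arg b\ge(\log|b|)/(\pi|b|)$. Thus $\re\alpha>0$ throughout $\Omega$.

As real $\alpha\downarrow0$, the fitted Dirichlet distribution concentrates at the barycentre, as in the proof of Corollary 1. So $b_1\sim b_2\to\infty$, and (\ref{a}) and (\ref{b}) give $(b_2-b_1)/\sqrt{b_1}\to\omega_0$. The fitted parameters therefore lie on the branch just constructed. By the identity theorem, (\ref{c}) holds on all of $\Omega$.

\step{Step 2: a critical point}Let $m=2$ if $\mu=0$ and $m=1$ otherwise. For large integers $n$ let $\beta_n=-n+it_n$, where $8\pi^2mn^2e^{-2\pi t_n}=1$. The disc $|b-\beta_n|<1/2$ lies in $\Omega$. Primes on $\alpha$ and $b_2$ will denote derivatives in $b$. Differentiating (\ref{a}) and (\ref{b}) on this disc and using (\ref{trigamma}), we find first that $b_2'=1+o(1)$, and then that
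\[
-2b\,\alpha'/\alpha=1-8\pi^2mb^2q+o(1)=1-e^{2\pi i(b-\beta_n)}+o(1).
\]
By Hurwitz's theorem $\alpha'$ vanishes at some point of the disc. At that point, differentiating (\ref{a}) gives $bb_2'=b_2+O(1)$, and differentiating (\ref{c}) gives $(1+b_2')K'(\alpha)=\mu(1-b_2')$. Multiply the last equation by $b$, noting from (\ref{c}) that $K'(\alpha)$ is bounded. We get
\[
b_+K'(\alpha)=\mu(b_1-b_2)+O(1).
\]
Comparison with (\ref{c}) yields $\alpha^{-1}=O(1)$, which contradicts $|\alpha|\asymp n^{-1/2}$. \hfill$\square$

\head{Proof of Proposition 3}Here $D$ is fixed. By (\ref{key}), it suffices to find a centred dataset and a number $\lambda>0$ such that $K_Q(\alpha)\ge K_*(\lambda|\alpha|)$ for $\alpha\neq0$, with equality exactly on $\mathcal A$, and with ratio at least $2$ near $0$.

Fix $0<\alpha_1<\alpha_2<\min_{\alpha\in\mathcal A}|\alpha|$. Let $\mathcal B$ be the Banach space of $C^2$ functions on $[\alpha_1,\infty)$ which vanish at infinity together with their first two derivatives. By Lemma 1,
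\[
K_*(x)=mx-\log D+r_*(x),\qquad r_*(x)=\int_x^\infty(t-x)K_*''(t)\,dt,
\]
where $m>0$ and $r_*$ decreases strictly from $\log D$ to $0$. Moreover $\lambda r_*(\lambda\alpha)\to a_*/\alpha$ in $\mathcal B$ as $\lambda\to\infty$, for some $a_*>0$.

\step{Step 1: a limiting problem}Let $r(x)=\log\{1+(D-2)e^{-x}\}$. For integers $j\ge1$ we have $\int_0^\infty g^{j-1}r(\alpha g)\,dg=a_j\alpha^{-j}$ with $a_j>0$. These powers span a dense subspace of $\mathcal B$, by polynomial approximation in the variable $1/\alpha$. So no non-zero continuous linear functional on $\mathcal B$ annihilates all the functions $\alpha\mapsto r(\alpha g)$, $g>0$. This has two consequences for $\mathcal A_+=\mathcal A\cap(0,\infty)$.

First, there are $2|\mathcal A_+|$ positive numbers $g_l$ at which the map taking $(g_l)$ to the values and first derivatives of $\sum_lr(\alpha g_l)$ on $\mathcal A_+$ has a non-singular Jacobian. Otherwise a non-zero functional would take a constant value on all the $r(\alpha g)$, and letting $g\to\infty$ would show this value to be zero.

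Second, there is a continuous $\phi$ with compact support in $(0,\infty)$ such that
\[
H(\alpha)=\alpha+\sum_lr(\alpha g_l)+\int_0^\infty r(\alpha g)\phi(g)\,dg
\]
has $H=H'=0<H''$ on $\mathcal A_+$ and is positive elsewhere on $[\alpha_1,\infty)$. Indeed, such integrals form a dense subspace of $\mathcal B$, and density persists under finitely many continuous linear constraints.

Make the same choices for $\mathcal A_-=(-\mathcal A)\cap(0,\infty)$, and take $B$ larger than both values of $\sup|\phi|$.

\step{Step 2: the dataset}For a large integer $N$ put $\lambda=a_*N/(Ba_1)$ and $S=(\log N)/\alpha_2$. Let the list $\mathcal G_+$ contain $N$ copies of a number $\tilde g_l$ near $g_l$ for each $l$, together with all $g\in(0,\log N)$ at which $N\int_0^g(\phi+B)$ is an integer. Define $\mathcal G_-$ in the same way. Both lists have length $O(N\log N)$.

Let $\bw(g,g')$ be the centred version of $(g,0,\ldots,0,-g')^\top$. For positive $\alpha$, $g$ and $g'$,
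\begin{equation}\label{gap}
L\{\alpha\bw(g,g')\}=\alpha\max_jw_j-\log D+\log\{1+(D-2)e^{-\alpha g}+e^{-\alpha(g+g')}\}.
\end{equation}
Take the points $\bw(g,S)$ for $g\in\mathcal G_+$, the points $\bw(S,g)$ for $g\in\mathcal G_-$, one distant point $\bw(G,G')$, and enough copies of $\bw(S,S)$ to make $N^2$ points. Choose $G$ and $G'$ so that the averages of $\max_jw_j$ and of $\max_j(-w_j)$ both equal $m\lambda+1/N$. These are two independent linear equations, and they give $G\sim G'\sim N^2m\lambda$. Replace each point by its $D$ cyclic shifts. This centres the dataset and leaves $K_Q$ unchanged.

\step{Step 3: $\alpha\ge\alpha_1$}By (\ref{gap}) and convergence of Riemann sums,
\[
N\{K_Q(\alpha)-K_*(\lambda\alpha)\}=H(\alpha)+\sum_l\{r(\alpha\tilde g_l)-r(\alpha g_l)\}+e_N(\alpha)+o(1),
\]
with the error measured in $\mathcal B$, uniformly in the $\tilde g_l$. The term $Ba_1/\alpha$ has cancelled against $Nr_*(\lambda\alpha)$. The function $e_N\ge0$ comes from the last term of (\ref{gap}) for the points not indexed by $\mathcal G_+$. Near $\mathcal A_+$, it and its first two derivatives are $O(N^{1-\alpha/\alpha_2}\log^2N)=o(1)$. The same holds for negative $\alpha$, with $\mathcal G_-$ and $\mathcal A_-$.

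By non-singularity of the two Jacobians and Brouwer's theorem, we can choose all the $\tilde g_l=g_l+o(1)$ so that the difference has a double zero at every point of $\mathcal A$. For large $N$, the properties of $H$ make it positive at all other points with $|\alpha|\ge\alpha_1$.

\step{Step 4: $0<\alpha\le\alpha_1$}The distant point alone gives $K_Q(\alpha)\ge c\min(N^2\lambda^2\alpha^2,\lambda\alpha)$, while $K_*(\lambda\alpha)\le C\lambda^2\alpha^2$. So $K_Q(\alpha)\ge2K_*(\lambda\alpha)$ for $\alpha\le c'/\lambda$, where $c'$ is a small constant.

For larger $\alpha$ it is enough that the average of the last term of (\ref{gap}) exceeds $r_*(\lambda\alpha)$. We use only the copies of $\bw(S,S)$, which form a proportion $1-o(1)$ of the data. On $[c'/\lambda,c''/S]$ their contribution exceeds $r_*(c')$ if $c''$ is small, because $r_*(c')<\log D$. On $[c''/S,\alpha_1]$ it is at least $cN^{-\alpha_1/\alpha_2}$, whereas $r_*(\lambda\alpha)=O(N^{-1}\log N)$. Negative $\alpha$ is treated identically. \hfill$\square$

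\section{Discussion and Conclusions}

With sufficiently many parts, the $\alpha$-transformed Dirichlet criterion can be exactly indifferent among all the metrics it is meant to compare. A density and finite log-ratio variances do not exclude this, so any theorem asserting that the criterion identifies a metric needs further assumptions. The example is compatible with the expansion of \cite{ptw}, but it limits what can be inferred from an estimate in the Gaussian regime. Under $Q_0$ the estimate is drawn to zero because the sampling fluctuations of the profile are largest there, although the expected fit is no better than anywhere else.

Two questions remain. We have not determined whether flat profiles exist for $3\le D<D_0$. Our argument needs $\log D$ to be large, so it would give only a very large value of $D_0$. We also do not know whether a flat profile is compatible with finite fourth moments of the log-ratios, in which case our proof of Corollary 1(i) would not apply.

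\end{document}
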